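# Bounding the Effect of the Kernel on Gini Distance Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gini distance covariance measures the dependence between a numerical feature and a categorical label through the unsquared distance of a reproducing kernel Hilbert space (RKHS). This paper determines how much its value can depend on the kernel. Let $g$ be the Euclidean Gini distance covariance of a bounded feature in $\mathbb R^q$. Let $g_\kappa$ be the generalized one, for a kernel whose feature map is bi-Lipschitz with $s$ bounded derivatives, and put $\theta=2s/(q+1)$. If $\theta\ge1$, then $g_\kappa$ and $g$ agree up to constant factors, with one exception: for $q=s=1$ a kernel can gain a factor $\log(1/g)$, although it cannot lose more than a constant factor. If $\theta<1$, then $g_\kappa$ lies between constant multiples of $g^{1/\theta}$ and $g^\theta$. The logarithm and both exponents are attained. The constants do not depend on the distribution, the number of classes, or the dimension of the RKHS. For $\theta\ge1$, which includes the screening of single features, the kernel may be chosen after seeing the data while the critical value remains of order $1/n$.

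## 1 Introduction

Feature screening ranks features by their dependence on a label. For a categorical label, Dang et al. [2] proposed the Gini distance covariance, which is the mean distance between two observations minus the mean distance within a class. Zhang et al. [1] replaced the Euclidean distance by the distance $d_\kappa$ of an RKHS, so that every Mercer kernel $\kappa$ gives a dependence measure. They left the choice of kernel parameter open. They also reported that the decisions of their permutation tests did not change with this parameter.

We ask a question that comes before kernel selection: *how much can the kernel change the Gini distance covariance at all?*

For the usual kernel statistics, which are built from $d_\kappa^2$, there is no limit. The linear kernel then sees only the class means, whereas the Gaussian kernel sees every kind of dependence. The statistic of [1] is built from $d_\kappa$ itself, and we show that this makes it far more rigid.

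### 1.1 Related Work

#### 1.1.1 Gini Distance Statistics and Kernels

The Gini distance covariance is a weighted sum of energy distances [3], and energy distances are squared maximum mean discrepancies [4]. Lyons [5] proved that separable Hilbert spaces have strong negative type. As used in [1], this shows that all kernels with injective feature maps give covariances that vanish on the same distributions. It does not compare their nonzero values. Later work treats growing dimension [6], a logarithmic distance [7], and feature maps trained to maximize the Gini distance correlation [8].

For one fixed kernel, two-sample critical values of order $1/n$ appear in [9]. Bounds that are uniform over a kernel family, in terms of its Rademacher chaos complexity, appear in [10].

#### 1.1.2 Comparison Inequalities

Kernel and energy distances have been compared with Wasserstein distances in [11]–[14]. For a Lipschitz feature map, passing through the 1-Wasserstein distance and smoothing the test function gives $g_\kappa\le Cg^{1/(q+1)}$. For bi-Lipschitz maps we double this exponent, up to a necessary logarithm when $q=1$. We also prove the reverse inequalities, which require control of an energy distance in infinite dimensions.

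Two results on Sobolev traces are closest to ours. Fuselier and Wright [15] identified the RKHS of a Sobolev kernel restricted to a smooth submanifold of a Euclidean space. This is the analogue of Theorem 1(i) for one smooth feature map of finite rank. Jerison and Kenig [16] showed that $H^1$ data on the boundary of a Lipschitz domain extend to $H^{3/2}$, while, by an example of G. David, an $H^{3/2}$ function need not have an $H^1$ trace. In the plane, this is a qualitative analogue of Theorem 1(ii). To our knowledge, the bounds for general Hilbert-valued feature maps, and the sharp moduli in the cases where equivalence fails, are new.

Several ideas in the proofs are borrowed. Random projections of manifolds and doubling sets come from [17], [18]. Patching local polynomials is Whitney's method [19]. Summing the errors of affine approximation over scales goes back to Dorronsoro [20] and Jones [21]. Our Fourier treatment of empirical measures follows Bobkov and Ledoux [22].

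### 1.2 An Overview of the Results

- *Two-sided comparison.* We find the largest and the smallest possible order of $g_\kappa$ in terms of $g$, for every dimension and every integer smoothness. No density and no translation invariance are assumed.
- *Single features.* When $q=1$, no smoothness beyond bounded distortion is needed. No kernel loses more than a constant factor, and none gains more than a logarithm.
- *Convergence uniformly over kernels.* When $\theta\ge1$, one critical value of order $1/n$ is valid for the whole nonparametric class of kernels at once.

### 1.3 Outline of the Paper

Section 2 states the comparison theorem. Sections 3 and 4 prove its upper and lower bounds, and Section 5 shows that they are sharp. Section 6 treats dependence tests, and Section 7 gives explicit constants for the Gaussian kernel. Section 8 concludes. Two longer proofs are in the appendices.

## 2 Gini Distance Covariance under a Change of Kernel

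We first express the Gini distance covariance through energies of signed measures. We then define the kernel classes and state the main results.

### 2.1 Energy Distance in RKHS

Let $X$ take values in $\Omega=[-\frac12,\frac12]^q$; any bounded feature can be rescaled to do so. Let $Y$ take $K$ values with probabilities $p_k$. Write $F_k$ for the class distributions of $X$ and $F=\sum_kp_kF_k$.

A Mercer kernel $\kappa$ has the feature map $\phi(x)=\kappa(x,\cdot)-\kappa(0,\cdot)\in\mathcal H_\kappa$ and the distance $d_\kappa(x,y)=\|\phi(x)-\phi(y)\|$. For a compactly supported signed measure $\mu$ of total mass zero, put
$$\mathcal E_\kappa(\mu)=-\iint d_\kappa(x,y)\,d\mu(x)\,d\mu(y).$$
The generalized Gini distance covariance of [1] is
$$g_\kappa=\mathrm{gCov}_\kappa(X,Y)=\sum_{k=1}^Kp_k\,\mathcal E_\kappa(F_k-F).\tag{1}$$
We drop the subscript for the linear kernel, whose distance is Euclidean. In $\mathbb R^m$ one has [3]
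$$\mathcal E(\mu)=c_m\int_{\mathbb R^m}|\hat\mu(\omega)|^2|\omega|^{-m-1}d\omega.\tag{2}$$
Write $\mu(h)=\int h\,d\mu$ and $\beta=(q+1)/2$. The spaces $H^\beta$ and $W^{s,p}$ are the usual Sobolev spaces. In $\mathbb R^q$, (2) and the Cauchy–Schwarz inequality give
$$|\mu(h)|\le C\|h\|_{H^\beta}\,\mathcal E(\mu)^{1/2}.\tag{3}$$

### 2.2 Kernels of Bounded Distortion

Fix an integer $s\ge1$ and a number $L>1$, and let $\Omega^*=[-1,1]^q$. The class $\mathcal K_s(L)$ consists of the kernels for which, on $\Omega^*$,
$$L^{-1}|x-y|\le d_\kappa(x,y)\le L|x-y|,\tag{4}$$
and $\phi$ has $L$-Lipschitz partial derivatives of all orders up to $s-1$.

For $s=1$, (4) is the only requirement, so piecewise affine feature maps are allowed. The linear kernel belongs to every class. The default kernel of [1] is $\kappa_\sigma(x,y)=\frac12e^{-|x-y|^2/\sigma^2}$. The derivatives of order $j$ of the feature map of $\sigma^2\kappa_\sigma$ have norm $O(\sigma^{1-j})$. Hence, for any $s$ and $\sigma_0>0$, one class $\mathcal K_s(L)$ contains $\sigma^2\kappa_\sigma$ for all $\sigma\ge\sigma_0$.

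Throughout, $c$ and $C$ denote positive constants that depend only on $(q,s,L)$, and
$$\theta=\frac s\beta=\frac{2s}{q+1}.$$

**Theorem 1.** *For every $\kappa\in\mathcal K_s(L)$ and every distribution of $(X,Y)$ with $X\in\Omega$, the following hold.*

*(i) If $\theta\ge1$ and $(q,s)\ne(1,1)$, then $cg\le g_\kappa\le Cg$.*

*(ii) If $q=s=1$, then $cg\le g_\kappa\le Cg\log(1/g)$, where the right side is $0$ at $g=0$.*

*(iii) If $\theta<1$, then $cg^{1/\theta}\le g_\kappa\le Cg^\theta$.*

The Gini distance correlation divides $g_\kappa$ by $\mathbb Ed_\kappa(X,X')$, where $X'$ is an independent copy of $X$. By (4), part (i) and the lower bound in (ii) therefore hold for the correlations as well.

**Theorem 2.** *The upper bound in (ii) and both bounds in (iii) are sharp for every $L>1$. For each of them, the reverse inequality holds, with another constant, along a sequence of kernels in $\mathcal K_s(L)$ and distributions with $0<g\to0$. Two equally likely classes and smooth kernels of finite rank suffice.*

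It is enough to prove Theorem 1 with $\mathcal E(\mu)$ and $\mathcal E_\kappa(\mu)$ in place of $g$ and $g_\kappa$, and with $\log(6/\mathcal E(\mu))$ in place of $\log(1/g)$. Here and in Sections 3 and 4, $\mu$ is any difference of two probability measures on $\Omega$. The theorem then follows from (1) and Jensen's inequality, because $t^\theta$ (for $\theta<1$) and $t\log(6/t)$ are concave and $g\le1/2$ when $q=1$.

## 3 Upper Bounds

We bound $\mathcal E_\kappa(\mu)$ by the action of $\mu$ on test functions that do not depend on $\kappa$.

### 3.1 Decomposition over Scales

For $0<r\le1$, let $\mathcal T_r$ be the set of $h\in W^{s,\infty}(\mathbb R^q)$, supported in $\Omega^*$, with the following two properties. First,
$$\|\partial^\gamma h\|_\infty\le r^{-|\gamma|},\qquad\|\partial^\gamma h\|_2\le r^{q/2-|\gamma|}\qquad(|\gamma|\le s).\tag{5}$$
Second, for $|\gamma|=s$ one can write $\partial^\gamma h=A_\gamma+B_\gamma$ with $A_\gamma\in H^1$ and
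$$\|\nabla A_\gamma\|_2\le r^{q/2-s-1},\qquad\|B_\gamma\|_2\le r^{q/2-1}.\tag{6}$$
Put $M_r=\sup_{h\in\mathcal T_r}|\mu(h)|$.

**Lemma 3.** *For every $\kappa\in\mathcal K_s(L)$, $\ \mathcal E_\kappa(\mu)\le C\int_0^1M_r^2\,dr$.*

*Proof.* The identity $\sqrt\pi\,d=\int_0^\infty(1-e^{-d^2/r^2})\,dr$ gives
$$\sqrt\pi\,\mathcal E_\kappa(\mu)=\int_0^\infty m_r^2\,dr,\qquad m_r^2=\iint e^{-d_\kappa(x,y)^2/r^2}d\mu(x)\,d\mu(y).$$
Let $\Phi_r$ be the canonical feature map of the kernel $e^{-\|z-z'\|^2/r^2}$ on $\mathcal H_\kappa$. It is infinitely differentiable, and $m_r=\|\int\Phi_r\circ\phi\,d\mu\|$. So $m_r=\mu(f\circ\phi)$, where $f=\langle f_0,\Phi_r\rangle$ for a unit vector $f_0$.

Let $0\le j\le s+1$, and let $e_1(x),\dots,e_j(x)\in\mathcal H_\kappa$ be measurable with norms at most $L$. Put $\Lambda_x=D^j\Phi_r(\phi(x))[e_1(x),\dots,e_j(x)]$. Differentiating the Gaussian kernel $j$ times in each argument and using (4), we obtain
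$$|\langle\Lambda_x,\Lambda_y\rangle|\le Cr^{-2j}\exp\Big(-\frac{|x-y|^2}{2L^2r^2}\Big).$$
By Schur's test, $\|\int_{\Omega^*}a(x)\Lambda_x\,dx\|^2\le Cr^{q-2j}\|a\|_2^2$ for every $a\in L^2$. Therefore the function $D^jf(\phi)[e_1,\dots,e_j]=\langle f_0,\Lambda_x\rangle$ has supremum norm at most $Cr^{-j}$ and, by duality, $L^2(\Omega^*)$ norm at most $Cr^{q/2-j}$.

Fix a smooth $\chi$ that equals $1$ on $\Omega$ and is supported inside $\Omega^*$. For $r\le1$, let $h=\chi\cdot(f\circ\phi)$. The chain rule and the preceding bounds give (5) up to a constant. For $|\gamma|=s$, take $B_\gamma=\chi\,Df(\phi)[\partial^\gamma\phi]$. The other terms contain derivatives of $\phi$ of order at most $s-1$ and can be differentiated once more. This gives (6) up to a constant, so $m_r\le CM_r$.

For $r>1$, the supremum bounds show in the same way that $r\chi\cdot(f\circ\phi-f(0))\in C\mathcal T_1$. Hence $m_r\le CM_1/r$. Finally, $M_1\le CM_r$ for $\frac12\le r\le1$. ∎

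### 3.2 The Case $\theta\ge1$

Define the integrable weight
$$w(\omega)=\begin{cases}(1+|\omega|)^{-2}\log(2+|\omega|),&q=s=1,\\(1+|\omega|)^{-q-1},&\text{otherwise.}\end{cases}$$

**Lemma 4.** *If $\theta\ge1$ and $\kappa\in\mathcal K_s(L)$, then $\mathcal E_\kappa(\mu)\le C\int|\hat\mu|^2w$.*

*Proof.* For $h\in\mathcal T_r$ we have $|\mu(h)|\le C\int|\hat h||\hat\mu|$. On $|\omega|\le1/r$, use $\|h\|_2\le r^{q/2}$. Elsewhere, use (6) and $|\hat h|\le C|\omega|^{-s}\sum_{|\gamma|=s}(|\hat A_\gamma|+|\hat B_\gamma|)$. By Cauchy–Schwarz,
$$M_r^2\le Cr^q\int\frac{|\hat\mu|^2\,d\omega}{(1+r|\omega|)^{2s+2}}+Cr^{q-2}\int_{|\omega|>1/r}\frac{|\hat\mu|^2\,d\omega}{|\omega|^{2s}}.$$
Integrate over $0<r\le1$. Since $2s\ge q+1$, the first term contributes a weight at most $C(1+|\omega|)^{-q-1}$. The second contributes $|\omega|^{-2s}\int_{1/|\omega|}^1r^{q-2}dr$ on $|\omega|>1$. The last integral is at most $1$ for $q\ge2$ and equals $\log|\omega|$ for $q=1$. In every case the total is at most $Cw$, and Lemma 3 applies. ∎

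With (2), this proves the upper bound in (i). For (ii), assume $\mu\ne0$ and put $R=2/\mathcal E(\mu)\ge1$. Splitting the integral at $|\omega|=R$ and using $|\hat\mu|\le2$ gives
$$\mathcal E_\kappa(\mu)\le C\big(\mathcal E(\mu)+R^{-1}\big)\log(2+R)\le C\,\mathcal E(\mu)\log\frac6{\mathcal E(\mu)}.$$

### 3.3 The Case $\theta<1$

The next lemma serves for both bounds in (iii).

**Lemma 5.** *Let $\theta<1$ and $V\ge0$. Suppose that*
$$|\mu(h)|\le C\big(t^s+t^{s-\beta}\sqrt{V/r}\big)\quad\text{for all }r,t\in(0,1],\ h\in\mathcal T_r.\tag{7}$$
*Then $\int_0^1M_r^2\,dr\le CV^\theta$.*

*Proof.* If $V=0$, let $t\to0$. If $0<V\le r$, choose $t^\beta=\sqrt{V/r}$ to get $M_r^2\le C(V/r)^\theta$. If $V>r$, the same bound follows from $M_r\le2$. The function $r^{-\theta}$ is integrable on $(0,1]$. ∎

Fix a smooth $\varrho$, supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,s-1$. Put $\varrho_\epsilon=\epsilon^{-q}\varrho(\cdot/\epsilon)$. For $\epsilon\le1$ and $s<\beta$, the decay of $\hat\varrho$ gives
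$$\|h*\varrho_\epsilon\|_{H^\beta}\le C\epsilon^{s-\beta}\|h\|_{H^s}.\tag{8}$$
Take $h\in\mathcal T_r$ and $\epsilon=tr$. The right side of (8) is then at most $Ct^{s-\beta}r^{-1/2}$, and Taylor's formula gives $\|h-h*\varrho_\epsilon\|_\infty\le Ct^s$. By (3), inequality (7) holds with $V=\mathcal E(\mu)$. Lemmas 3 and 5 now give the upper bound in (iii).

## 4 Lower Bounds

The lower bounds follow from two statements.

**(A)** If $\theta\ge1$, then $|\mu(h)|\le C\|h\|_{H^\beta}\,\mathcal E_\kappa(\mu)^{1/2}$ for all $h\in C_c^\infty(\mathbb R^q)$.

**(B)** If $\theta<1$, then (7) holds with $V=\mathcal E_\kappa(\mu)$.

Indeed, (A) gives $\int|\hat\mu|^2(1+|\omega|)^{-q-1}\le C\mathcal E_\kappa(\mu)$ by duality. Lemma 4, applied to the linear kernel with smoothness $q+1$, then gives $\mathcal E(\mu)\le C\mathcal E_\kappa(\mu)$. Likewise (B), Lemma 5, and Lemma 3 for the linear kernel give $\mathcal E(\mu)\le C\mathcal E_\kappa(\mu)^\theta$. We prove (A) and (B) by projecting the RKHS to a fixed finite dimension.

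### 4.1 Random Projection

Let $N=48q$. Let $(e_i)$ be an orthonormal basis of the closed span of $\phi(\Omega^*)$, and let $Z_i$ be independent standard normal vectors in $\mathbb R^N$. Put
$$Gz=\sum_i\langle z,e_i\rangle Z_i,\qquad u(x)=G\phi(x).$$
Then $Gz\sim\mathcal N(0,\|z\|^2I_N)$. By dominated convergence, the series for $u$ converges in $p$-th mean in $W^{s,p}(\Omega^*)$ for every finite $p$. Thus $u$ has a continuous version, and
$$\mathbb E|\partial^\gamma u(x)|^p\le C_p\quad\text{for almost every }x\text{ and all }|\gamma|\le s.\tag{9}$$
Let $\nu$ be the image of $\mu$ under $u$. Since $\mathbb E|u(x)-u(y)|=d_\kappa(x,y)\,\mathbb E|Z_1|$,
$$\mathbb E\,\mathcal E(\nu)=\mathcal E_\kappa(\mu)\,\mathbb E|Z_1|.\tag{10}$$
From now on $\rho$ ranges over $1,\frac12,\frac14,\dots$, and $\|\cdot\|_{(p)}$ denotes the $L^p$ norm of a random variable or vector.

**Lemma 6.** *Let $\nu$ be a compactly supported signed measure of mass zero on $\mathbb R^m$. Let $b_\rho\in C_c^\infty(\mathbb R^m)$ satisfy $\|D^jb_\rho\|_2\le\lambda_\rho\,\rho^{m/2-j}$ for $0\le j\le m+1$. Then*
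$$\sum_\rho|\nu(b_\rho)|\le C_m\Big(\sum_\rho\lambda_\rho^2/\rho\Big)^{1/2}\mathcal E(\nu)^{1/2}.$$

*Proof.* Cauchy–Schwarz in the frequency variable gives
$$|\nu(b_\rho)|^2\le C_m\frac{\lambda_\rho^2}\rho\int\frac{\rho^{m+1}|\hat\nu|^2\,d\omega}{(1+\rho|\omega|)^{2m+2}}.$$
Now apply Cauchy–Schwarz in $\rho$, the bound $\sum_\rho\rho^{m+1}(1+\rho|\omega|)^{-2m-2}\le C_m|\omega|^{-m-1}$, and (2). ∎

### 4.2 Lipschitz Feature Maps

When $s=1$, the map $u$ need not be bi-Lipschitz. At each location and scale, however, it is unlikely to bring distant points together. This is enough to patch local approximations of $h$.

Let $\mathcal D_\rho$ be the subdivision of $\Omega$ into closed cubes of side $\rho$, and let $x_I$ be the lowest corner of the cube $I$. For $I\in\mathcal D_\rho$, $J\in\mathcal D_{2\rho}$, and a random affine function $P$ on $\mathbb R^N$, put
$$l_{IJ}=1+\frac{|x_I-x_J|}\rho,\qquad[P]_I=\big\|\,|P(u(x_I))|+\rho|\nabla P|\,\big\|_{(4)}.$$

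**Lemma 7.** *Let $h$ be Lipschitz and let $\epsilon\le1$ be dyadic. Assign to each dyadic cube $I$ a random affine function $P_I$, with $P_\Omega$ constant. Put*
$$S=\sum_{\epsilon\le\rho\le1/2}\frac1\rho\sum_{I\in\mathcal D_\rho}\sum_{J\in\mathcal D_{2\rho}}l_{IJ}^{-6q}\,[P_I-P_J]_I^2.$$
*Then*
$$|\mu(h)|\le C\sqrt{S\,\mathcal E_\kappa(\mu)}+C\epsilon\|\nabla h\|_\infty+C\max_{I\in\mathcal D_\epsilon}[P_I-h(x_I)]_I.$$

The proof is in Appendix A.

*Proof of (B) for $s=1$.* Here $q\ge2$. Let $h\in\mathcal T_r$, and let $P_I$ be the constant $\langle h\rangle_I$, the average of $h$ over $I$. For $m\in\mathbb Z^q$,
$$\sum_{I\in\mathcal D_\rho}|\langle h\rangle_I-\langle h\rangle_{I+\rho m}|^2\le\rho^{-q}\|h-h(\cdot+\rho m)\|_2^2\le\rho^{2-q}|m|^2\|\nabla h\|_2^2.$$
The average over $J$ is the mean of the averages over its children $I+\rho m$, and for these $1+|m|$ is comparable to $l_{IJ}$. Since $6q>q+2$,
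$$S\le C\sum_{\rho\ge\epsilon}\rho^{1-q}\|\nabla h\|_2^2\le C\epsilon^{1-q}r^{q-2}.$$
The last two terms in Lemma 7 are at most $C\epsilon/r$. Choose $\epsilon\in(tr/2,tr]$. As $1-q=2(1-\beta)$, this is (7). ∎

### 4.3 A Single Feature

For $q=1$, constant approximations would lose a logarithm, because every scale would contribute equally to the bound on $S$. We interpolate along chords instead.

We use the dyadic Carleson embedding theorem [23]: if $c_I\ge0$ and $\sum_{I\subseteq J}c_I\le B|J|$ for every dyadic interval $J$, then $\sum_Ic_I\langle f\rangle_I^2\le CB\|f\|_2^2$ for every $f\in L^2$.

*Proof of (A) for $q=s=1$.* For $I=[x_I,x_I+\rho]$ with $\rho\le\frac12$, put $a_I=\langle h'\rangle_I$ and $v_I=\langle\phi'\rangle_I$. By (4), $L^{-1}\le\|v_I\|\le L$. Define
$$\xi_I=a_I\frac{Gv_I}{|Gv_I|^2},\qquad P_I(z)=h(x_I)+\langle\xi_I,z-u(x_I)\rangle,$$
and let $P_\Omega=h(x_\Omega)$. Then $P_I\circ u=h$ at both endpoints of each $I\ne\Omega$.

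Let $I^+=I+\rho$. If $I^+\subset\Omega$, put
$$\delta_I=|a_I-a_{I^+}|+|a_I|\,\|v_I-v_{I^+}\|,$$
and otherwise put $\delta_I=0$.

*Step 1: neighboring chords.* For nonzero vectors $y,z$ we have $\big|y/|y|^2-z/|z|^2\big|=|y-z|/(|y||z|)$. Since $N=48$, the variables $|Gv_I|^{-1}$ have bounded moments of order $24$. Hölder's inequality gives
$$\|\xi_I-\xi_{I'}\|_{(8)}\le C\big(|a_I-a_{I'}|+|a_I|\,\|v_I-v_{I'}\|\big).$$
This is at most $C\delta_I$ when $I'=I^+$, and also when $I'$ is the dyadic interval $I\cup I^+$.

*Step 2: chains.* Let $\rho\le\frac14$, $I\in\mathcal D_\rho$, $J\in\mathcal D_{2\rho}$, and $l=l_{IJ}$. Join $I$ to the left half of $J$ by consecutive intervals $I_1,\dots,I_l\in\mathcal D_\rho$, and then pass to $J$. Successive members of this chain share an endpoint $y$ with $|y-x_I|\le l\rho$. Their affine functions differ by $\langle\xi-\xi',z-u(y)\rangle$, where $\xi$ and $\xi'$ are their gradients. Since $\|u(x_I)-u(y)\|_{(8)}\le Cl\rho$, Step 1 yields
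$$[P_I-P_J]_I^2\le C\Big(l\rho\sum_{i=1}^l\delta_{I_i}\Big)^2\le Cl^3\rho^2\sum_{i=1}^l\delta_{I_i}^2.$$
An interval of $\mathcal D_\rho$ occurs among $I_1,\dots,I_l$ in at most $2l$ chains with a given $l$, and $\sum_ll^4\,l^{-6}<\infty$. The two terms of $S$ with $\rho=\frac12$ are at most $C\|h'\|_2^2$. Hence
$$S\le C\|h'\|_2^2+C\sum_I|I|\,\delta_I^2.\tag{11}$$

*Step 3: summing over scales.* For $I^+\subset\Omega$, let $\psi_I=|I|^{-1/2}(1_I-1_{I^+})$. Suppose $|I|=2^{-j}|J|$ with $j\ge0$. Then $|\langle\psi_I,\psi_J\rangle|\le2^{1-j/2}$, and the product vanishes unless the middle jump of $\psi_I$ is one of the three jumps of $\psi_J$. So the Gram matrix has bounded absolute row sums, and
$$\sum_I|I|\,\|\langle f\rangle_I-\langle f\rangle_{I^+}\|^2\le C\|f\|_2^2.\tag{12}$$
This holds for scalar $f$ and, coordinate by coordinate, for Hilbert-valued $f$.

Taking $f=h'$ bounds the part of $\sum_I|I|\delta_I^2$ that comes from $|a_I-a_{I^+}|$. Taking $f=\phi'\,1_{(J\cup J^+)\cap\Omega}$ gives
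$$\sum_{I\subseteq J}|I|\,\|v_I-v_{I^+}\|^2\le C|J|.$$
The Carleson embedding theorem then gives $\sum_I|I|\,\|v_I-v_{I^+}\|^2a_I^2\le C\|h'\|_2^2$.

By (11), $S\le C\|h'\|_2^2$ for every $\epsilon$. Also $[P_I-h(x_I)]_I=\epsilon\|\xi_I\|_{(4)}\le C\epsilon\|h'\|_\infty$ for $I\in\mathcal D_\epsilon$. Letting $\epsilon\to0$ in Lemma 7 proves (A), since $\beta=1$. ∎

### 4.4 Smoother Feature Maps

When $s\ge2$, the projection $u$ is a well-conditioned embedding with probability at least $\frac12$, and it can be inverted locally.

**Lemma 8.** *Statements (A) and (B) hold for $s\ge2$.*

The proof is in Appendix B. It completes the proof of Theorem 1.

## 5 Sharpness

The extremal examples interleave the two classes in thin stripes. The kernel then moves alternate stripes slightly apart.

*Proof of Theorem 2.* Fix a smooth probability density $b$ that is supported in $[-\frac14,\frac14]^q$ and even in $x_1$. Let the two classes have densities $b(x)(1\pm\sin(x_1/\epsilon))$, and put $\mu=F_1-F_2$. Then $g_\kappa=\mathcal E_\kappa(\mu)/4$ for every $\kappa$.

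Write $\mathbf e_i$ for the coordinate vectors. We have $|\hat\mu(\omega)|\le|\hat b(\omega-\mathbf e_1/\epsilon)|+|\hat b(\omega+\mathbf e_1/\epsilon)|$, and $\hat b$ decays rapidly. Lemma 4 for the linear kernel with smoothness $q+1$ therefore gives
$$0<\mathcal E(\mu)\le C\epsilon^{q+1}.\tag{13}$$
Moreover, $\int\sin(x_1/\epsilon)\,d\mu\to1$ as $\epsilon\to0$. Let $a=\min(L-1,\frac14)$.

*The case $\theta<1$.* Here $q\ge2$. The shears $T_\pm(x)=x\pm a\epsilon^s\sin(x_1/\epsilon)\,\mathbf e_2$ are inverse to each other, and the kernels $\kappa_\pm(x,y)=\langle T_\pm x,T_\pm y\rangle$ belong to $\mathcal K_s(L)$. Let $\nu$ be the image of $\mu$ under $T_+$. It is supported in $\Omega$. Since $\int x_2\,d\mu=0$, we have $\int z_2\,d\nu=a\epsilon^s(1+o(1))$. By (3), $\mathcal E(\nu)\ge c\epsilon^{2s}$.

For the feature $X$ and the kernel $\kappa_+$, this and (13) give $g_\kappa\ge cg^\theta$. For the feature $T_+X$ and the kernel $\kappa_-$, the two energies exchange roles, so $g_\kappa\le Cg^{1/\theta}$. In this second example $g\to0$ by Theorem 1(iii).

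*The case $q=s=1$.* Take the kernel with feature map $\phi(x)=(x,a\epsilon\sin(x/\epsilon))\in\mathbb R^2$, and let $\nu$ be the image of $\mu$ under $\phi$. With $\chi$ as in Lemma 3, put
$$b_\rho(z)=\chi(z_1)\,z_2\,\chi(z_2/\rho)$$
for the $\ell$ dyadic values $\rho\in[\epsilon,1]$. Then $\nu(b_\rho)\ge c\epsilon$ for small $\epsilon$, and Lemma 6 applies with $m=2$ and $\lambda_\rho=C\sqrt\rho$. It gives $\ell\epsilon\le C\sqrt{\ell\,\mathcal E(\nu)}$. Hence $g_\kappa\ge c\epsilon^2\log(1/\epsilon)\ge cg\log(1/g)$, by (13) and the monotonicity of $t\log(1/t)$ near $0$. ∎

## 6 Dependence Tests

We now turn to the sample statistic. Suppose that $n_k\ge2$ independent observations are drawn from each $F_k$, and let $n=\sum_kn_k$ and $p_k=n_k/n$. Random labels are covered by conditioning on them. The estimator of [1] is
$$\mathrm{gCov}_\kappa^n=\hat\Delta-\sum_kp_k\hat\Delta_k.$$
Here $\hat\Delta$ and $\hat\Delta_k$ average $d_\kappa$ over the distinct pairs of the whole sample and of class $k$, respectively.

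### 6.1 Uniform Convergence over Kernels

**Theorem 9.** *Let $\theta\ge1$. There is $C_0=C_0(q,s,L)$ with the following property. For $0<\alpha<1$ and $\tau=C_0K\log(e/\alpha)/n$, with probability at least $1-\alpha$,*
$$\sup_{\kappa\in\mathcal K_s(L)}\Big|\sqrt{\max(\mathrm{gCov}_\kappa^n,0)}-\sqrt{g_\kappa}\Big|\le\sqrt\tau.$$

*Proof.* The Gini distance covariance of the empirical distribution is
$$\tilde g_\kappa=\Big(1-\frac1n\Big)\hat\Delta-\sum_kp_k\Big(1-\frac1{n_k}\Big)\hat\Delta_k.$$
It differs from $\mathrm{gCov}_\kappa^n$ by at most $B=KL\sqrt q/n$.

Let $\mu_k$ be the empirical distribution of class $k$ minus $F_k$. The functional $\mathcal E_\kappa^{1/2}$ is a Hilbert seminorm, and subtracting a weighted mean can only decrease a weighted sum of squared norms. With Lemma 4, this gives
$$|\sqrt{\tilde g_\kappa}-\sqrt{g_\kappa}|\le\Big(\sum_kp_k\mathcal E_\kappa(\mu_k)\Big)^{1/2}\le CW,\qquad W^2=\sum_kp_k\int|\hat\mu_k|^2w.$$
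The variable $W$ does not depend on $\kappa$. Since $\mathbb E|\hat\mu_k(\omega)|^2\le1/n_k$, we have $\mathbb EW^2\le K\|w\|_1/n$.

Changing one observation of class $k$ changes $W$ by at most $2\sqrt{p_k\|w\|_1}/n_k$. The squares of these bounds sum to $4K\|w\|_1/n$. McDiarmid's inequality [24] gives $W^2\le CK\log(e/\alpha)/n$ with probability at least $1-\alpha$. ∎

### 6.2 Agreement of Decisions

Consider the test that rejects independence when $\mathrm{gCov}_\kappa^n>4\tau$.

**Corollary 10.** *Let $\theta\ge1$. With probability at least $1-\alpha$, the following hold for all $\kappa\in\mathcal K_s(L)$ at once.*

*(a) If $g\le c\tau$, the test does not reject. For $q=s=1$, this condition is replaced by $g\log(1/g)\le c\tau$.*

*(b) If $g\ge C\tau$, the test rejects.*

*(c) If $g\ge CK/(\alpha n)$, the permutation $p$-value of $\mathrm{gCov}_\kappa^n$ is at most $\alpha$.*

*Proof.* Work on the event of Theorem 9. By Theorem 1, the hypothesis of (a) gives $g_\kappa\le\tau$, and that of (b) gives $g_\kappa>9\tau$. These imply the stated decisions.

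In (c), since $\log(e/\alpha)\le1/\alpha$, we get $\mathrm{gCov}_\kappa^n\ge B/\alpha$ in the same way. Under a random permutation of the labels, the statistic has mean zero and is at least $-B$. Markov's inequality bounds the $p$-value by $B/(B+B/\alpha)<\alpha$. ∎

Part (a) includes independence, so the Type I error is at most $\alpha$ even if the kernel is chosen to maximize the statistic. The critical value in [1] has order $n^{-1/2}$ and applies to one kernel fixed in advance. Part (c) gives a sufficient condition for the agreement among permutation tests that was observed there.

## 7 An Algorithmic View

For a single feature, the Euclidean statistic takes $O(n\log n)$ operations [2], while direct evaluation of the kernel statistic takes order $n^2$. Theorem 1 applies to empirical distributions. So one sort determines $\tilde g_\kappa$ up to a constant factor for every $\kappa\in\mathcal K_2(L)$. For the Gaussian kernel, the constants can be made explicit.

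**Theorem 11.** *Let $X$ take values in an interval of length $D$, and let $\eta(t)=\sqrt{1-e^{-t^2}}$. Then*
$$\eta'(D/\sigma)\,g\le\sigma g_{\kappa_\sigma}\le\big(2-\eta'(D/\sigma)\big)\,g.$$

*Proof.* The function $\eta'(t)^2=e^{-t^2}t^2/(e^{t^2}-1)$ decreases from $1$ on $t>0$. Hence $d(t)=\sigma\eta(|t|/\sigma)$ has distributional second derivative $2\delta_0-k$, where $k\ge0$ and $\int_{-D}^Dk=2(1-\eta'(D/\sigma))$.

Let $H$ be the distribution function of $\mu=F_j-F$ for a class $j$. Integration by parts gives $\mathcal E(\mu)=2\|H\|_2^2$ and
$$\sigma\mathcal E_{\kappa_\sigma}(\mu)=2\|H\|_2^2-\iint k(x-y)H(x)H(y)\,dx\,dy.$$
By Young's inequality, the double integral is at most $2(1-\eta'(D/\sigma))\|H\|_2^2$ in absolute value. Now use (1). ∎

For example, a standardized uniform feature has $D=\sqrt{12}$. With the value $\sigma^2=10$ used in [1], we get $0.39\,g\le\sigma g_{\kappa_\sigma}\le1.61\,g$ for every label.

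## 8 Conclusions

We have determined, up to constants, the largest and smallest values of the generalized Gini distance covariance relative to the Euclidean one, over kernels of bounded distortion and given smoothness. The threshold is $s=(q+1)/2$. At or above it, all kernels measure the same quantity up to constant factors, apart from a one-sided logarithm when $q=s=1$. Below it, a kernel can change the order of the covariance in either direction, by exactly the exponents of Theorem 1.

The results have three limitations:

- The features are bounded. Outside Theorem 11 the constants are not explicit, and they deteriorate as $q$ or $L$ grows, in particular as a Gaussian bandwidth tends to zero.
- Condition (4) excludes rough kernels such as the Laplace kernel, whose distance behaves like $|x-y|^{1/2}$.
- Constant factors can still affect power and the ranking of nearly tied features. We do not identify the best kernel for a given distribution.

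## Appendix A: Proof of Lemma 7

For $I\in\mathcal D_\rho$, let $R_I=1+\rho^{-1}\operatorname{diam}u(I)$. For $p>q$, Morrey's inequality gives $\operatorname{diam}u(I)\le C_p\,\rho\,\langle|Du|^p\rangle_I^{1/p}$. By (9), every moment of $R_I$ is bounded uniformly in $I$.

*Patching.* Choose a nonnegative $\zeta\in C_c^\infty(\mathbb R^N)$ whose integer translates sum to $1$. Put $\zeta_{\rho,k}(z)=\zeta(z/\rho-k)$ for $k\in\mathbb Z^N$. Call $(\rho,k)$ *active* if the support of $\zeta_{\rho,k}$ meets $u(\Omega)$. In that case, let $I(\rho,k)$ be the first cube of $\mathcal D_\rho$, in a fixed order, whose image meets this support. Summing over active indices only, define
$$T_\rho=\sum_k\zeta_{\rho,k}P_{I(\rho,k)},\qquad b_\rho=\sum_{k,k'}\zeta_{\rho,k}\,\zeta_{2\rho,k'}\big(P_{I(\rho,k)}-P_{I(2\rho,k')}\big).$$
On $u(\Omega)$, the function $T_1$ is constant and $T_\rho-T_{2\rho}=b_\rho$. Hence
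$$\nu(T_\epsilon)=\sum_{\epsilon\le\rho\le1/2}\nu(b_\rho).$$

*The increments.* A pair $(I,J)$ occurs in at most $CR_I^N$ nonzero terms of $b_\rho$, and only on the event
$$A_{IJ}=\{|u(x_I)-u(x_J)|\le C\rho(R_I+R_J)\}.$$
Let $U_{IJ}=|(P_I-P_J)(u(x_I))|+\rho|\nabla(P_I-P_J)|$. Each such term is supported in a ball of radius $C\rho$, and its derivatives of order $j\le N+1$ are at most $C\rho^{-j}R_IU_{IJ}$. The supports have bounded overlap. Thus Lemma 6 applies with
$$\lambda_\rho^2=C\sum_{I,J}1_{A_{IJ}}R_I^{N+2}U_{IJ}^2.$$

Put $l=l_{IJ}$. By (4), $u(x_I)-u(x_J)$ is an isotropic normal vector with standard deviation at least $\rho(l-1)/L$. For $l\ge2$,
$$\Pr(A_{IJ})\le\Pr\big(R_I+R_J>\sqrt l\big)+\Pr\big(|u(x_I)-u(x_J)|\le C\rho\sqrt l\big)\le Cl^{-N/2}.$$
The final bound is trivial for $l<2$. Hölder's inequality with exponents $(4,4,2)$ and $N/8=6q$ give
$$\mathbb E\lambda_\rho^2\le C\sum_{I,J}l_{IJ}^{-6q}[P_I-P_J]_I^2.$$
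Lemma 6, Cauchy–Schwarz and (10) now give $\mathbb E|\nu(T_\epsilon)|\le C\sqrt{S\,\mathcal E_\kappa(\mu)}$.

*The remainder.* Fix $x\in\Omega$. For $I\in\mathcal D_\epsilon$, put $l_I=1+|x-x_I|/\epsilon$. The cube $I$ contributes to $T_\epsilon(u(x))$ only if $|u(x)-u(x_I)|\le C\epsilon R_I$. As above, this event has probability at most $Cl_I^{-N/2}$. On it,
$$|P_I(u(x))-h(x)|\le CR_I\big(|P_I(u(x_I))-h(x_I)|+\epsilon|\nabla P_I|\big)+\epsilon\,l_I\|\nabla h\|_\infty.$$
By Hölder's inequality,
$$\mathbb E|T_\epsilon(u(x))-h(x)|\le C\sum_{I\in\mathcal D_\epsilon}l_I^{-6q}\big([P_I-h(x_I)]_I+\epsilon\,l_I\|\nabla h\|_\infty\big).$$
Since $\sum_Il_I^{1-6q}\le C$, integrating against $|\mu|$ completes the proof. ∎

## Appendix B: Proof of Lemma 8

Let $s\ge2$ and $p=4q$.

*Step 1: a good event.* We find an event $\mathcal A$ with $\Pr(\mathcal A)\ge\frac12$ on which
$$\|u\|_{W^{s,p}(\Omega^*)}\le C,\qquad|u(x)-u(y)|\ge c|x-y|\quad(x,y\in\Omega^*).\tag{14}$$
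By (9) and Markov's inequality, the first bound holds with probability at least $\frac34$. It implies that the derivatives of $u$ up to order $s-1$ are bounded and that $Du$ is $\frac12$-Hölder, with deterministic constants.

Consider $Q(x,y,e)=\int_0^1Du(x+t(y-x))\,e\,dt$ on the bounded subset of $\mathbb R^{3q}$ where $x\ne y$ and $e=(y-x)/|y-x|$. There $Q=(u(y)-u(x))/|y-x|$, which is isotropic normal with standard deviation at least $1/L$. Under the first bound in (14), $Q$ is $\frac12$-Hölder with some constant $C_1$.

The parameter set has a $\delta^2$-net with at most $C\delta^{-6q}$ points. The probability that $|Q|\le(C_1+1)\delta$ at some net point is at most $C\delta^{N-6q}$, which is below $\frac14$ for a small constant $\delta$. Outside the two exceptional events, $|Q|\ge\delta$ everywhere. This proves (14). We work on $\mathcal A$ from now on.

*Step 2: local coordinates.* Fix $x_0\in\Omega$. Let $\Pi:\mathbb R^N\to\mathbb R^q$ be the pseudoinverse of $Du(x_0)$; its $q$ singular values lie in $[c,C]$. Put $v=\Pi u$. On a ball $U\subset\Omega^*$ of deterministic radius about $x_0$, we have $\|Dv-I_q\|\le\frac12$. So $v$ is a bi-Lipschitz diffeomorphism of $U$ onto its image.

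By (14), there is a smooth cutoff $0\le\zeta\le1$ centered at $u(x_0)$, with deterministic derivative bounds, such that $\zeta\circ u$ vanishes outside $U$ and equals $1$ on a smaller ball $U'$ of deterministic radius. Cover $\Omega$ by a bounded number of such smaller balls and fix a subordinate smooth partition of unity. It suffices to bound $\mu(\chi_0h)$ for one member $\chi_0$, supported in $U'$.

Let $\tilde h=(\chi_0h)\circ v^{-1}$ on $v(U)$, extended by zero. Then $\chi_0h=(\zeta\circ u)(\tilde h\circ v)$ on $\Omega$. Differentiating $D(v^{-1})=(Dv)^{-1}\circ v^{-1}$ shows that the derivatives of $v^{-1}$ of orders $1,\dots,s-1$ are bounded, and that $|D^s(v^{-1})|\circ v\le C(1+|D^su|)$. Hence, for $j\le s$ and almost everywhere on $U$,
$$|D^j\tilde h|\circ v\le C\sum_{i\le s}|D^ih|+C(|h|+|Dh|)\,|D^su|.\tag{15}$$

*Step 3: extension from a graph.* We claim that for every $f\in H^\beta(\mathbb R^q)$,
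$$\big|\mu\big((\zeta\circ u)(f\circ v)\big)\big|\le C\|f\|_{H^\beta}\,\mathcal E(\nu)^{1/2}.\tag{16}$$
Write $f=\sum_\rho f_\rho$ by restricting $\hat f$ to $1/(2\rho)<|\omega|\le1/\rho$, or to the unit ball when $\rho=1$. The series converges uniformly because $\hat f\in L^1$.

Let $\zeta_\rho$ be a smooth function that equals $1$ on $u(U)$, is supported in the $\rho$-neighborhood $\Gamma_\rho$ of $u(U)$, and satisfies $|D^j\zeta_\rho|\le C\rho^{-j}$ for $j\le N+1$. Put $b_\rho=\zeta\,\zeta_\rho\cdot(f_\rho\circ\Pi)$. The left side of (16) equals $|\sum_\rho\nu(b_\rho)|$.

Suppose that $z,z'\in\Gamma_\rho$ satisfy $\Pi z=\Pi z'$ and lie within $\rho$ of $u(x)$ and $u(x')$, with $x,x'\in U$. Then $|v(x)-v(x')|\le C\rho$, so $|x-x'|\le C\rho$ and $|z-z'|\le C\rho$. Each fiber of $\Pi$ therefore meets $\Gamma_\rho$ in $(N-q)$-dimensional measure at most $C\rho^{N-q}$. It follows that
$$\|D^jb_\rho\|_2\le C\rho^{(N-q)/2-j}\|f_\rho\|_2\qquad(j\le N+1).$$
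Lemma 6 applies with $\lambda_\rho=C\rho^{-q/2}\|f_\rho\|_2$, and $\sum_\rho\lambda_\rho^2/\rho\le C\|f\|_{H^\beta}^2$. This proves (16).

*Step 4: proof of (A).* By Hölder's inequality, (14), and the Sobolev embedding $H^1\subset L^{2p/(p-2)}$, the last term of (15) has $L^2(U)$ norm at most $C\|h\|_{H^2}$. So the linear map $h\mapsto\tilde h$ is bounded on $H^s$. It is also bounded on $L^2$, and hence on $H^\beta$ by interpolation, as $\beta\le s$.

By (16), $|\mu(\chi_0h)|\le C\|h\|_{H^\beta}\mathcal E(\nu)^{1/2}$ on $\mathcal A$. The left side is deterministic. Taking expectations over $\mathcal A$ and using (10) gives (A).

*Step 5: proof of (B).* Let $h\in\mathcal T_r$ and $\epsilon=tr$. By (8) and (16),
$$|\mu(\chi_0h)|\le C\epsilon^{s-\beta}\|\tilde h\|_{H^s}\mathcal E(\nu)^{1/2}+\int_U|\tilde h-\tilde h*\varrho_\epsilon|(v(x))\,d|\mu|(x).\tag{17}$$
From (5), (9) and (15), $\mathbb E[1_{\mathcal A}\|\tilde h\|_{H^s}^2]\le Cr^{q-2s}$. By Cauchy–Schwarz and (10), the first term of (17) has expectation over $\mathcal A$ at most $Ct^{s-\beta}\sqrt{\mathcal E_\kappa(\mu)/r}$.

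For the second term we use the following standard estimate [25, Ch. 4]. If $p>q$ and $f\in W^{s,p}$ on a ball $B$ of radius $\epsilon$, then some polynomial of degree less than $s$ approximates $f$ uniformly on $B$ within $C\epsilon^s\langle|D^sf|^p\rangle_B^{1/p}$. Convolution with $\varrho_\epsilon$ reproduces such polynomials. Take $B$ centered at $v(x)$, change variables, and use (5) and (15). This gives
$$|\tilde h-\tilde h*\varrho_\epsilon|(v(x))\le Ct^s\Big(1+\epsilon^{-q}\int_{U\cap\{|y-x|\le2\epsilon\}}|D^su(y)|^p\,dy\Big)^{1/p}.$$
By (9) and Jensen's inequality, the right side has expectation at most $Ct^s$ for every $x\in U$. Taking expectations of (17) over $\mathcal A$ gives (7) with $V=\mathcal E_\kappa(\mu)$. ∎
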